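# Convergence of the Modified Gauss-Seidel Method for Absolute Value Equations with a Large Skew-Symmetric Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Wu proved that the modified Gauss-Seidel (MGS) method for $Ax-|x|=b$ converges under an infinity-norm condition, or when $A-I$ is an $H_+$-matrix. We give a convergence criterion that contains both results, and derive from it explicit conditions on the diagonal shift $\Omega$. These conditions can be met whenever $A-I$, possibly after a positive row scaling, has a positive definite symmetric part. Convergence is then global and linear, with an explicit rate. When the symmetric part is fixed and the skew-symmetric part is scaled up, the required shift grows only linearly. Two of the conditions have closed forms. The first, for a symmetric $H_+$-matrix plus a skew-symmetric matrix, has the best possible constant when the Jacobi radius of the comparison matrix is at least $2/\sqrt5$. The second, for a general positive definite symmetric part, has the best possible constant in its product term.

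**Keywords:** Absolute value equation · MGS iteration method · Skew-symmetric part · Multiplier · Convergence theory

## 1 Introduction

For $A=(a_{ij})\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we study the absolute value equation

$$Ax-|x|=b,\tag{1.1}$$

where the absolute value is taken componentwise. This equation is equivalent to the linear complementarity problem and is NP-hard in general. See [1, 2] and the survey [3].

Edalatpour et al. [4] applied the Gauss-Seidel splitting to (1.1). Guo and Wu [5] added a nonnegative diagonal shift $\Omega$ and obtained the MGS method. They proved convergence under an infinity-norm condition, and for every $\Omega$ when $A-I$ is an $H_+$-matrix. Related splitting methods have since been analysed for $M$-matrices, $H$-matrices and diagonally dominant matrices [6, 7]. For symmetric $A$, the equation has a potential that can be minimized [8]. For nonsymmetric $A$ with a positive definite symmetric part of $A-I$, Wang and Xia [9] obtain linear convergence of a different method, which adds a full-residual correction to each coordinate step.

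A large skew-symmetric part destroys both the $H$-matrix property and the potential. For linear systems, relaxation methods in this situation are well studied [10–12]. Those spectral arguments do not give global convergence for (1.1), because the signs of the iterates change. The closest nonlinear results we know concern two alternately updated blocks in saddle point problems. Zhang et al. [13] proved a local rate of optimal order and gave computer-aided global certificates for bilinear coupling. Nan et al. [14] proved an ergodic $O(1/T)$ rate in matrix games.

Our main result, Theorem 2, treats the full $n$-coordinate sweep with both symmetric and skew-symmetric coupling. It contains the $H_+$-matrix theorem of [5]. For $\Omega=\alpha I$, it gives global linear convergence in each of the following cases. A subscript $L$ denotes the strictly lower triangular part.

(a) $A-I=G+K$, where $K$ is skew-symmetric, $G$ is a symmetric $H_+$-matrix whose comparison matrix has Jacobi spectral radius $\varrho$, and
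$$2\alpha\min\{\sqrt{1-\varrho^2},\,1/\sqrt5\}>\rho(|K|).$$

(b) $A-I=S+K$, where $K$ is skew-symmetric, $S$ is symmetric with smallest eigenvalue $\mu_0>0$, and
$$2\alpha>\|K_L+K_L^T\|_2+\|K\|_2\max\{2,\ \|S_L-S_L^T\|_2/\mu_0\}.$$

The constant in (a) cannot be improved when $\varrho\ge2/\sqrt5$. The coefficient of the product $\|K\|_2\|S_L-S_L^T\|_2/\mu_0$ in (b) cannot be reduced.

The proofs use the multiplier method of O'Shea, Zames and Falb [15–17], with the continuation argument of [18] and the exponential weights of [19, 20]. Lemma 2 and Theorem 1 adapt that known method to the MGS iteration. The new ingredient is the multiplier of type (I) in Lemma 3, which compensates at low frequencies for the half-step delay of a sweep.

Section 2 contains the notation and three lemmas. Section 3 gives the convergence theorems. Section 4 gives examples, including the sharpness results, and Section 5 concludes.

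## 2 Preliminaries

For a square matrix $X$, let $X_D$, $X_L$ and $X_U$ be its diagonal, strictly lower triangular and strictly upper triangular parts. We write $|X|$ for the entrywise absolute value, $\rho(X)$ for the spectral radius, and $\operatorname{Re}X=(X+X^*)/2$. The symbols $\succeq$ and $\succ$ refer to the ordering of Hermitian matrices. Unmarked norms are Euclidean, spectral or $\ell^2$ norms.

The comparison matrix of $X$ is $\langle X\rangle=|X_D|-|X_L+X_U|$. A real matrix $X$ is an $H_+$-matrix if its diagonal is positive and $\langle X\rangle$ is a nonsingular $M$-matrix.

**Lemma 1.** [21, 22] *If $Z$ is a nonsingular $M$-matrix, then $\operatorname{Re}(\Delta Z)\succ0$ for some positive diagonal matrix $\Delta$. If $R$ is entrywise nonnegative and $\rho(R)<1$, then $\Delta-R^T\Delta R\succ0$ for some positive diagonal matrix $\Delta$.*

A *multiplier* is a function on the unit circle of the form

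$$m(z)=1-\sum_{j\in\mathbb Z}h_jz^j,\qquad h_j\ge0,\qquad \nu:=\sum_jh_j<1.$$

We call $\nu$ its *mass*. Clearly $1-\nu\le\operatorname{Re}m\le|m|\le2$. The associated operator on $\ell^2(\mathbb Z)$ is $(\mathcal Mu)_k=u_k-\sum_jh_ju_{k+j}$. It multiplies the transform $\sum_ku_kz^{-k}$ by $m(z)$.

**Lemma 2.** (cf. [16, 19, 20]) *Let $0<r\le1$, $\sum_jh_jr^{-|j|}\le1$ and $\delta\in\{0,\frac12\}$. Let $\phi:\mathbb R\to\mathbb R$ satisfy $\phi(0)=0$ and have all its difference quotients in $[0,2]$. If $u\in\ell^2(\mathbb Z)$ is real and $g_k=r^{-k}\phi(r^ku_k)$, then*
$$\langle g,\mathcal M(u-\delta g)\rangle\ge0.$$

*Proof.* The functions $\phi$ and $y(v)=v-\delta\phi(v)$ are nondecreasing. Hence $\Psi(v)=\int_0^v\phi\,dy$ satisfies

$$\Psi(v)-\Psi(w)\le\phi(v)\,(y(v)-y(w)).\tag{2.1}$$

Setting either argument equal to zero gives $0\le\Psi\le\phi y$. Put $v_k=r^ku_k$ and

$$\Sigma=\langle g,u-\delta g\rangle=\sum_kr^{-2k}\phi(v_k)y(v_k),\qquad \Sigma'=\sum_kr^{-2k}\Psi(v_k).$$

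Then $0\le\Sigma'\le\Sigma<\infty$. By (2.1), for every $j$,

$$\sum_kg_k(u-\delta g)_{k+j}=r^{-j}\sum_kr^{-2k}\phi(v_k)y(v_{k+j})\le r^{-j}(\Sigma-\Sigma')+r^j\Sigma'\le r^{-|j|}\Sigma.$$

Multiply by $h_j$ and sum over $j$. ∎

We call a pair $(\tau,\sigma)$ *admissible* in either of the following cases, and attach two numbers $\nu,\chi$ to it:

(I) $0<\tau<\frac12$ and $0\le\sigma\le\tau$, with $\nu=2(\tau-\sigma)$ and $\chi=(1+\tau^2)^{-1/2}$;

(II) $0<\tau<\sigma$, with $\nu=(\sigma-\tau)/(\sigma+\tau)$ and $\chi=(1-\nu^2)^{1/2}$.

**Lemma 3.** *For each admissible pair there is a multiplier $m$ of mass $\nu$ such that $\operatorname{Re}m\ge\chi|m|$ and*

$$\sum_{|j|>q}h_j\le7/q\qquad(q=1,2,\dots).\tag{2.2}$$

*Moreover, for $0\le\theta<\pi$ and $t=\tan(\theta/2)$, we have $\mathrm e^{\mathrm i\theta/2}m(\mathrm e^{\mathrm i\theta})=a(1+\mathrm i\lambda)$, where $a=a(\theta)>0$ and the real number $\lambda=\lambda(\theta)$ satisfies*

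$$0\le\lambda\le\sigma\ \text{ if }t\le\tau,\qquad \lambda\ge\sigma\ \text{ if }t\ge\tau.\tag{2.3}$$

*Proof.* In case (II), take the classical multiplier $m=1-\nu z^{-1}$. Then $\lambda=\sigma t/\tau$ and $|\arg m|\le\arcsin\nu$, which gives all the assertions.

In case (I), write $\tau=\tan\gamma$. Let $F$ be the even $2\pi$-periodic function given by

$$F(\theta)=\tan(\gamma-\theta/2)\quad(0\le\theta\le2\gamma),\qquad F(\theta)=0\quad(2\gamma\le\theta\le\pi).$$

It is convex on $[0,\pi]$, so $dF'$ is a nonnegative measure on $(0,\pi)$. Its total mass is $(1+\tau^2)/2\le5/8$. As in Pólya's criterion [23], integration by parts gives the Fourier coefficients

$$F_j=\frac1{\pi j^2}\int_{(0,\pi)}(1-\cos j\theta)\,dF'(\theta)\in\Big[0,\frac{0.4}{j^2}\Big]\qquad(j\ne0).$$

Also $F_0>0$. Define

$$y_j=2(1+\sin2j\gamma)F_j\ge0,\qquad Y(z)=\sum_jy_jz^j.$$

Then $Y(\mathrm e^{\mathrm i\theta})=2F(\theta)+\mathrm i\psi(\theta)$, where $\psi(\theta)=F(\theta-2\gamma)-F(\theta+2\gamma)$. On $[0,\pi]$ the second term of $\psi$ vanishes. Consequently $\psi=t$ for $t\le\tau$, and $0\le\psi\le\tau$ for $t\ge\tau$.

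Put $s=1-\sigma/\tau\in[0,1]$ and

$$m(z)=1-s\,\frac{1+z^{-1}}2\,Y(z).$$

The coefficients $h_j=s(y_j+y_{j+1})/2$ are nonnegative, and their sum is $sY(1)=2s\tau=\nu$. Since $y_j\le1.6/j^2$ for $j\neq0$, we have $\sum_{|j|>q}h_j\le\sum_{|j|\ge q}y_j\le6.4/q$. This proves (2.2). Furthermore,

$$\mathrm e^{\mathrm i\theta/2}m(\mathrm e^{\mathrm i\theta})=\cos(\theta/2)\big[(1-2sF)+\mathrm i(t-s\psi)\big].$$

Since $2F\le2\tau<1$, we obtain $a>0$ and $\lambda=(t-s\psi)/(1-2sF)$.

Let $t\le\tau$. Then $\lambda=(1-s)t/(1-2sF)\in[0,t]$. The function $(1-s)t+2s\sigma F-\sigma$ is convex in $\theta\in[0,2\gamma]$. It equals $\sigma(2s\tau-1)\le0$ at $\theta=0$ and vanishes at $\theta=2\gamma$. It is therefore nonpositive, which means $\lambda\le\sigma$.

Let $t\ge\tau$. Then $\lambda=t-s\psi\ge\tau-s\tau=\sigma$, and $t-\tau\le\lambda\le t$.

In both ranges, subadditivity of $\arctan$ on $[0,\infty)$ gives $0\le\arctan t-\arctan\lambda\le\gamma$. Hence $|\arg m|\le\gamma$. This extends to the whole circle by continuity and conjugation, and $\cos\gamma=\chi$. ∎

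## 3 The MGS Method

Write $A=D-L-U$ with $D=A_D$, $L=-A_L$ and $U=-A_U$. Let $\Omega=\operatorname{diag}(\omega_i)$ be nonnegative, and put

$$M=\Omega+D-L,\qquad N=\Omega+U.$$

The MGS iteration of [5] is

$$Mx^{(k+1)}-|x^{(k+1)}|=Nx^{(k)}+b,\qquad k=0,1,2,\dots\tag{3.1}$$

If $a_{ii}+\omega_i>1$ for all $i$, each step is uniquely determined by forward substitution.

We say that the method is *globally linearly convergent* if (1.1) has a unique solution $x^*$ for every $b$, and

$$\|x^{(k)}-x^*\|\le c_0r^k\|x^{(0)}-x^*\|$$

for constants $c_0$ and $r<1$ that are independent of $b$ and $x^{(0)}$. For a positive diagonal matrix $\Delta$, we set

$$W(z)=M-I-z^{-1}N,\qquad \Lambda=\|\Delta\|\,(\|M-I\|+\|N\|).$$

**Theorem 1.** *Let $a_{ii}+\omega_i>1$ for all $i$, and let $\delta\in\{0,\frac12\}$. Suppose that a multiplier $m$ of mass $\nu$, a positive diagonal matrix $\Delta$ and a number $\varepsilon>0$ satisfy*

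$$\operatorname{Re}\big(\overline{m(z)}\,\Delta W(z)\big)+\delta\,(\operatorname{Re}m(z))\,W(z)^*\Delta W(z)\succeq\varepsilon I\qquad(|z|=1).\tag{3.2}$$

*If $\delta=\frac12$, suppose also that $\rho(M^{-1}N)<1$. Then the MGS method is globally linearly convergent. If $\delta=0$ and $m$ satisfies (2.2), then*

$$\|x^{(k)}-x^*\|\le\frac{4\Lambda}{\varepsilon}\Big(1+\frac{(1-\nu)\varepsilon}{29\Lambda}\Big)^{1-k}\|x^{(0)}-x^*\|\qquad(k\ge1).\tag{3.3}$$

*Proof.* First we prove unique solvability. At $z=1$ we have $W=A-I$ and $m=1-\nu>0$. Thus (3.2) implies

$$A^T\Delta A-\Delta=2\operatorname{Re}(\Delta W(1))+W(1)^T\Delta W(1)\succ0.$$

Hence $A$ is invertible, and $x\mapsto A^{-1}(|x|+b)$ is a contraction in the norm $\|\Delta^{1/2}x\|$. Let $x^*$ be its fixed point.

Next we choose the rate. Let $\tilde m$ be obtained from $m$ by deleting the terms with $|j|>q$. For large $q$, and then for $r<1$ close to $1$, we have $\nu r^{-q}\le1$, and (3.2) holds with $\tilde m(z)$, $W(rz)$ and $\varepsilon/2$ in place of $m(z)$, $W(z)$ and $\varepsilon$.

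If $\delta=0$ and (2.2) holds, we may take

$$q=\lceil28\Lambda/\varepsilon\rceil,\qquad r^{-1}=1+\frac{(1-\nu)\varepsilon}{29\Lambda}.$$

Indeed, (3.2) at $z=1$ gives $\varepsilon\le\Lambda$. Therefore $q\le29\Lambda/\varepsilon$ and $\nu r^{-q}\le\nu\mathrm e^{1-\nu}\le1$. The left side of (3.2) changes in norm by at most $7\Lambda/q+2\Lambda(r^{-1}-1)\le\varepsilon/2$.

We also need $\rho(M^{-1}N)<r$. For $\delta=\frac12$, this holds once $r$ is close to $1$. For $\delta=0$, note that

$$\operatorname{Re}\big(\overline{\tilde m(z)}\,\Delta(W(rz)+\xi I)\big)\succ0\qquad(\xi\ge0,\ |z|=1).$$

Thus $(M-I+\xi I)^{-1}N$ has no eigenvalue of modulus $r$. Its spectral radius is continuous in $\xi\ge0$ and tends to zero as $\xi\to\infty$. It is therefore less than $r$ at $\xi=1$.

Now we derive an a priori estimate. For $s\in[0,1]$, let

$$\varphi_s(v)=v-s\big(|x^*+v|-|x^*|\big).$$

Each component of $\varphi_s$ satisfies the hypotheses on $\phi$ in Lemma 2. Given $f\in\ell^2$ supported on $k\ge1$, define $u_k=0$ for $k\le0$ and

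$$(M-I)u_k-r^{-1}Nu_{k-1}+g_k=f_k,\qquad g_k=r^{-k}\varphi_s(r^ku_k).\tag{3.4}$$

This determines $u_k$ uniquely from $f_1,\dots,f_k$. Let $\mathcal W$ and $\mathcal M$ be the operators with symbols $W(rz)$ and $\tilde m(z)$, so that $g=f-\mathcal Wu$.

Suppose that $u\in\ell^2$. Applying Lemma 2 to each component gives $\langle\Delta g,\mathcal M(u-\delta g)\rangle\ge0$. Substitute $g=f-\mathcal Wu$ and use $\langle\Delta f,\mathcal Mf\rangle\ge0$ to obtain

$$\langle\Delta\mathcal Wu,\mathcal M(u+\delta\mathcal Wu)\rangle\le\langle\Delta f,\mathcal M(u+\delta\mathcal Wu)\rangle+\delta\langle\Delta\mathcal Wu,\mathcal Mf\rangle.$$

By Parseval's identity, the left side is at least $\frac\varepsilon2\|u\|^2$. Since $\|\mathcal M\|\le2$, it follows that

$$\|u\|\le\Gamma\|f\|,\qquad \Gamma=4\|\Delta\|(1+2\delta\|\mathcal W\|)/\varepsilon.\tag{3.5}$$

It remains to show that $u\in\ell^2$ for every $f$. This is true for $s=0$, because $\rho(M^{-1}N)<r$. Suppose that it is true for $s$, and let $s'\in[0,1]$ satisfy $|s'-s|\le1/(2\Gamma)$. The solution $u$ for $s'$ solves (3.4) for $s$ with right side $f+d$, where $\|d_k\|\le\|u_k\|/(2\Gamma)$. Setting $d_k=0$ for $k>l$ does not change $u_1,\dots,u_l$. Hence (3.5) gives

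$$\|(u_1,\dots,u_l)\|\le\Gamma\|f\|+\tfrac12\|(u_1,\dots,u_l)\|$$

for every $l$, so $u\in\ell^2$. Finitely many such steps reach $s=1$.

Finally, take $s=1$, $f_1=r^{-1}N(x^{(0)}-x^*)$ and $f_k=0$ for $k\neq1$. Subtracting (1.1) from (3.1) shows that $u_k=r^{-k}(x^{(k)}-x^*)$ for $k\ge1$. By (3.5),

$$\|x^{(k)}-x^*\|\le\Gamma\|N\|\,r^{k-1}\|x^{(0)}-x^*\|.$$

This proves both assertions. ∎

The choice $m=1$ recovers Theorem 1 of [5]. Its assumptions of solvability and of diagonal dominance of $M-I$ are not needed.

**Corollary 1.** *If all $a_{ii}>1$ and $\|M^{-1}N\|_\infty+\|M^{-1}\|_\infty<1$, then the MGS method is globally linearly convergent.*

*Proof.* We have $\rho(M^{-1}N)<1$. Let $V=W(z)+I$ with $|z|=1$. The Neumann series gives

$$|V^{-1}|\le R:=(I-|M^{-1}N|)^{-1}|M^{-1}|,\qquad \|R\|_\infty<1.$$

Choose $\Delta$ for $R$ by Lemma 1. Then $V^*\Delta V-\Delta\succ0$ on the unit circle. By compactness, this is (3.2) with $m=1$ and $\delta=\frac12$. ∎

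We now turn to the main theorem. For a real matrix $C$, define

$$S=\tfrac12(C+C^T),\qquad K=\tfrac12(C-C^T),\qquad J=S_L-S_L^T,\qquad P=2\Delta\Omega+C_D+K_L+K_L^T.\tag{3.6}$$

Here $S$ and $P$ are symmetric, while $K$ and $J$ are skew-symmetric.

**Theorem 2.** *Let $\Delta(A-I)=G+C$, where $\Delta$ is positive diagonal and $G,C$ are real. Suppose that, for an admissible pair $(\tau,\sigma)$ and some $\mu>0$,*

$$\operatorname{Re}\big(\chi G_D-|G_L+G_U|\big)\succeq\mu I,\tag{3.7}$$

$$S+\mathrm i\tau J\succeq0,\qquad S-\mathrm i\sigma K\succeq0,\qquad \tau P-\mathrm iK\succeq0,\qquad \sigma P+\mathrm iJ\succeq0.\tag{3.8}$$

*Then (1.1) has a unique solution $x^*$ for every $b$. For every $x^{(0)}$ and $k\ge1$,*

$$\|x^{(k)}-x^*\|\le\frac{4\Lambda}{(1-\nu)\mu}\Big(1+\frac{(1-\nu)^2\mu}{29\Lambda}\Big)^{1-k}\|x^{(0)}-x^*\|.\tag{3.9}$$

*Proof.* Adding the first and third inequalities in (3.8) to their complex conjugates gives $S\succeq0$ and $P\succeq0$. By (3.7), $G_D$ is positive. Hence all $a_{ii}>1$.

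Take $m$ from Lemma 3, and write $\Delta W=W_G+W_C$, where

$$W_G=G_D+G_L+z^{-1}G_U,\qquad W_C=(1-z^{-1})\Delta\Omega+C_D+C_L+z^{-1}C_U.$$

For $v\in\mathbb C^n$ and $|z|=1$, Lemma 3 and (3.7) give

$$\operatorname{Re}(\overline m\,v^*W_Gv)\ge|m|\,|v|^T\big(\chi G_D-|G_L+G_U|\big)|v|\ge(1-\nu)\mu\|v\|^2.\tag{3.10}$$

Now let $z=\mathrm e^{\mathrm i\theta}$ with $0\le\theta<\pi$, and let $t=\tan(\theta/2)$. Since $2\Delta\Omega+C_D+C_L-C_U=P+J$, we have

$$\mathrm e^{\mathrm i\theta/2}W_C=\cos(\theta/2)\big[(S+\mathrm itJ)+\mathrm i(tP-\mathrm iK)\big].\tag{3.11}$$

Both matrices in round brackets are Hermitian. With $a$ and $\lambda$ from Lemma 3, we obtain

$$\operatorname{Re}(\overline mW_C)=a\cos(\theta/2)\,\Xi(t,\lambda),\qquad \Xi(t,\lambda):=S+\mathrm itJ+\lambda(tP-\mathrm iK).$$

The function $\Xi$ is affine in each variable. At the corners of $[0,\tau]\times[0,\sigma]$ it takes the values

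$$S,\qquad S+\mathrm i\tau J,\qquad S-\mathrm i\sigma K,\qquad (S+\mathrm i\tau J)+\sigma(\tau P-\mathrm iK).$$

All four are positive semidefinite, so $\Xi\succeq0$ on this rectangle. For $t\ge\tau$ and $\lambda\ge\sigma$,

$$\Xi(t,\lambda)=\Xi(\tau,\sigma)+(t-\tau)(\sigma P+\mathrm iJ)+(\lambda-\sigma)(\tau P-\mathrm iK)+(t-\tau)(\lambda-\sigma)P\succeq0.$$

By (2.3), the point $(t,\lambda)$ always lies in one of these two regions. Thus $\operatorname{Re}(\overline mW_C)\succeq0$, and this extends to the whole circle by continuity and conjugation.

Together with (3.10), this gives (3.2) with $\delta=0$ and $\varepsilon=(1-\nu)\mu$. The estimate (3.9) is then (3.3). ∎

The case $C=0$ is Theorem 2 of [5], now with a rate.

**Corollary 2.** *If $A-I$ is an $H_+$-matrix, then the MGS method is globally linearly convergent for every nonnegative diagonal $\Omega$.*

*Proof.* Choose $\Delta$ for $\langle A-I\rangle$ by Lemma 1. Take $G=\Delta(A-I)$, $C=0$ and $\sigma=0$. Then (3.8) holds. Since $\chi\to1$ as $\tau\to0$, so does (3.7) for small $\tau$ and $\mu$. ∎

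Next we allow a skew-symmetric part of any size.

**Corollary 3.** *Let $\Delta(A-I)=G+K$, where $K^T=-K$, the diagonal of $G$ is positive, and $\operatorname{Re}(\varrho G_D-|G_L+G_U|)\succeq0$ for some $\varrho\in[0,1)$. If $\Delta\Omega\succeq\alpha I$ and*

$$\rho(|K|)<2\alpha\min\{\sqrt{1-\varrho^2},\,1/\sqrt5\},\tag{3.12}$$

*then the MGS method is globally linearly convergent.*

*Proof.* Choose $\gamma\in(0,\pi/2)$ with

$$\rho(|K|)/(2\alpha)\le\sin\gamma<\min\{\sqrt{1-\varrho^2},\,1/\sqrt5\}.$$

Then $\tau=\tan\gamma<\frac12$ and $\chi=\cos\gamma>\varrho$, so (3.7) holds for some $\mu>0$. Take $C=K$ and $\sigma=0$. Since $S=J=0$, only the third inequality in (3.8) needs checking. We have

$$\cos\gamma\,(\tau P-\mathrm iK)=2\sin\gamma\,\Delta\Omega+\big(-\mathrm i\mathrm e^{\mathrm i\gamma}K_L+\mathrm i\mathrm e^{-\mathrm i\gamma}K_L^T\big).$$

The matrix in brackets is Hermitian, and its entrywise absolute value is $|K|$. Its norm is therefore at most $\rho(|K|)\le2\alpha\sin\gamma$. ∎

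The last corollary needs no $H$-matrix assumption.

**Corollary 4.** *Form (3.6) from $C=\Delta(A-I)$. Suppose that $S\succeq\mu_0I$, $P\succeq pI$, $\|J\|\le\eta$ and $\|K\|\le\kappa$, where $\mu_0,p,\kappa>0$. If*

$$\eta\kappa<\mu_0p\qquad\text{and}\qquad\kappa<\max\{\eta,\,p/2\},\tag{3.13}$$

*then the MGS method is globally linearly convergent.*

*Proof.* For small $\xi>0$, take $G=\xi I$ and replace $C$ by $C-\xi I$. This lowers $S$ and $P$ by $\xi I$ and leaves $J$ and $K$ unchanged. Put

$$\tau=\frac{\kappa}{p-\xi},\qquad\sigma=\frac{\eta}{p-\xi}.$$

For small $\xi$, the second inequality in (3.13) makes this pair admissible. The first gives $\tau\eta=\sigma\kappa\le\mu_0-\xi$. Hence (3.8) holds, and (3.7) holds with $\mu=\chi\xi$. ∎

Whenever $\operatorname{Re}(\Delta(A-I))\succ0$, condition (3.13) holds for all sufficiently large shifts.

Take in particular $\Delta=I$ and $\Omega=\alpha I$, and put $\kappa'=\|K_L+K_L^T\|$. Then we may use $p=2\alpha-\kappa'$, which gives statement (b) of the Introduction. Statement (a) is Corollary 3 with $\Delta=I$.

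To obtain a rate, suppose that $\eta\le\kappa$ and choose

$$2\alpha=\kappa'+\kappa\max\{4,\,2\eta/\mu_0\}.$$

Theorem 2 then applies with $G=\frac12\mu_0I$, $\tau=\kappa/p\le\frac14$ and $\sigma=\eta/p$. Here $\nu\le\frac12$ and $\mu=\chi\mu_0/2$. For the family $A=I+S+cK$, with $S\succ0$ and $K\ne0$ fixed and $c\to\infty$, both $\alpha$ and $\Lambda$ are $O(c)$. By (3.9), $O(c\log(c/\epsilon))$ sweeps reduce the error by a factor $\epsilon$.

The plain monotonicity estimate, which is (3.2) with $m=1$, $\delta=0$ and $\Delta=I$, does not give this. Let

$$A=(1+\mu_0)I+E,\qquad E=\begin{pmatrix}0&-\kappa\\ \kappa&0\end{pmatrix},\qquad\kappa\ge2\mu_0.$$

The smallest eigenvalue of $\operatorname{Re}W(\mathrm e^{\mathrm i\theta})$ is $\mu_0+2\alpha y^2-\kappa y$, where $y=|\sin(\theta/2)|$. Taking $y=2\mu_0/\kappa$ shows that this estimate requires the quadratic shift $\alpha>\kappa^2/(8\mu_0)$.

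## 4 Examples

The examples below are exact calculations. Throughout, $\Delta=I$ and $\Omega=\alpha I$. If $x^*>0$, then as long as the iterates remain positive, the error is multiplied in each sweep by

$$T=(M-I)^{-1}N.$$

**Example 1.** Let $q\ge2$, $n=q^2$, $c\ge3.5$ and

$$A=6I+I_q\otimes X+X\otimes I_q,\qquad X=\operatorname{tridiag}(-1-c,\,0,\,-1+c)\in\mathbb R^{q\times q}.$$

This is a convection-dominated version of Example 2 in [5], with a larger diagonal. Put

$$\beta=4\sqrt{c^2-1}\,\cos\frac{\pi}{q+1}>5.$$

Neither theorem of [5] applies for any $\Omega$. The matrix $A-I$ is not an $H$-matrix, since its diagonal is $5I$ and $\rho(|L+U|)=\beta$. The first rows of $M^{-1}N$ and $M^{-1}$ give

$$\|M^{-1}N\|_\infty+\|M^{-1}\|_\infty\ge\frac{\omega_1+2(c-1)+1}{\omega_1+6}\ge1.$$

Let $G$ and $K$ be the symmetric and skew-symmetric parts of $A-I$. Then $\rho(|G_L+G_U|)\le4$ and $\rho(|K|)\le4c$. As in Corollary 3, Theorem 2 applies with

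$$\alpha=7c,\qquad\tau=\tfrac13,\qquad\sigma=0,\qquad\mu=15/\sqrt{10}-4>0,\qquad\Lambda\le18c+5.$$

The global convergence factor $r$ in (3.9) therefore satisfies $1-r\ge c_1/c$, with an absolute constant $c_1>0$.

No scalar shift gives a better order. Any global convergence factor $r<1$ satisfies $r\ge\rho(T)$, as is seen by starting close to a positive solution. Since $\det T=(\alpha/(\alpha+5))^n$, we have $r\ge\alpha/(\alpha+5)$.

The matrix $A-I$ is consistently ordered, and $L+U$ has eigenvalues $\pm\mathrm i\beta$. By Young's relation [10], the roots of

$$\big(z(\alpha+5)-\alpha\big)^2+\beta^2z=0$$

are eigenvalues of $T$. One root is at most $-1$ unless $2\alpha+5>\beta$. Thus $\alpha=0$ is not globally linearly convergent, and every scalar shift that is satisfies $1-r<10/(\beta+5)=O(1/c)$.

**Example 2.** We construct a family of nonconvergent instances. Let $S_0\in\mathbb R^{q\times q}$ be symmetric positive definite and not diagonal, with constant diagonal $d$. Put $J_0=(S_0)_L-(S_0)_L^T$. Let $t_0=\tan\vartheta$, with $0<\vartheta<\pi/2$, be the smallest positive number for which $S_0+\mathrm it_0J_0$ is singular. For any $\alpha>0$, define

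$$\kappa=(2\alpha+d)\sin\vartheta,\qquad E=\begin{pmatrix}0&-\kappa\\ \kappa&0\end{pmatrix},\qquad A=I+S_0\otimes I_2+I_q\otimes E.$$

With $C=A-I$, the matrices in (3.6) are

$$S=S_0\otimes I_2,\quad J=J_0\otimes I_2,\quad K=I_q\otimes E,\quad P=I_q\otimes P_0,\qquad P_0=\begin{pmatrix}2\alpha+d&\kappa\\ \kappa&2\alpha+d\end{pmatrix}.$$

We have $\det(t_0P_0-\mathrm iE)=t_0^2(2\alpha+d)^2-(1+t_0^2)\kappa^2=0$. Let $y$ be the Kronecker product of nonzero null vectors of $S_0+\mathrm it_0J_0$ and $t_0P_0-\mathrm iE$. By (3.11), $W(z_0)y=0$ for $z_0=\mathrm e^{2\mathrm i\vartheta}$. That is, $Ty=z_0y$.

Take $x^*=(1,\dots,1)^T$ and $b=Ax^*-x^*$. For small $\xi>0$, the sequence

$$x^{(k)}=x^*+\xi\big(z_0^ky+\overline{z_0^ky}\big)$$

is positive and satisfies (3.1). It does not converge, because $z_0$ is nonreal and has modulus one.

In particular, let $S_0=d\begin{pmatrix}1&\varrho\\ \varrho&1\end{pmatrix}$ with $0<\varrho<1$ and $d>0$. Then $\cos\vartheta=\varrho$. The matrix $G=S_0\otimes I_2$ satisfies the hypothesis of Corollary 3, and the iteration fails to converge with

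$$\rho(|K|)=(2\alpha+d)\sqrt{1-\varrho^2}.$$

Here $d$ can be arbitrarily small. Hence, for each $\varrho\in[2/\sqrt5,1)$, the right side of (3.12) cannot be multiplied by any constant greater than one, even for $n=4$.

**Example 3.** We show that the product condition in (3.13) is sharp. Let $f(w)=\sum_{j\ge0}f_jw^j$ map the unit disc conformally onto the rectangle

$$\{0<\operatorname{Re}w<1,\ |\operatorname{Im}w|<1\},$$

with $f(0)=\frac12$ and $f'(0)>0$. By symmetry, the $f_j$ are real. By Carathéodory's theorem, $f$ extends continuously to the closed disc, and $f(\zeta)=\mathrm i$ for some $\zeta$ with $|\zeta|=1$.

Let $Z=(f_{j-l})$ be the corresponding lower triangular Toeplitz matrix of order $q$. For every unit vector $v\in\mathbb C^q$,

$$v^*Zv=\frac1{2\pi}\int_0^{2\pi}f(\mathrm e^{\mathrm i\theta})\Big|\sum_lv_l\mathrm e^{\mathrm il\theta}\Big|^2d\theta$$

lies in the closed rectangle. For $v_l=\zeta^{-l}/\sqrt q$, this value tends to $\mathrm i$ as $q\to\infty$, by Fejér's theorem.

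In Example 2, take $S_0=\mu_0I+\frac12(Z+Z^T)$ with $\mu_0>0$, so that $J_0=\frac12(Z-Z^T)$. Then $S_0\succeq\mu_0I$ and $\|J_0\|\le1$, which gives $t_0\ge\mu_0$. For the vector $v$ just chosen, $v^*(S_0+\mathrm itJ_0)v\to\mu_0-t$. Hence $t_0\to\mu_0$ as $q\to\infty$.

With $\eta=1$ and $p=2\alpha+d-\kappa$, these nonconvergent instances satisfy

$$\frac{\kappa}{p}=\frac{\sin\vartheta}{1-\sin\vartheta},\qquad\frac{\eta\kappa}{\mu_0p}=\frac{\sin\vartheta}{\mu_0(1-\sin\vartheta)}.$$

Let $q\to\infty$ and then $\mu_0\to0$. The first ratio tends to $0$ and the second tends to $1$. Therefore $\eta\kappa<\mu_0p$ cannot be replaced by $\eta\kappa<(1+\epsilon)\mu_0p$ for any $\epsilon>0$.

Since $\alpha$ is arbitrary, we may also let $d/\alpha\to0$. Then $2\alpha\mu_0/\kappa\to1$, while $\|K_L+K_L^T\|=\kappa=o(\alpha)$. This proves the sharpness assertion for statement (b) of the Introduction.

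## 5 Conclusion

Both convergence theorems of Guo and Wu are special cases of one multiplier criterion. With the multipliers of Lemma 3, this criterion gives explicit shifts and global linear rates whenever a positive row scaling of $A-I$ has a positive definite symmetric part. For a fixed symmetric part, the shift grows linearly with the scale of the skew-symmetric part. In Example 1 the resulting rate has the best order attainable by any scalar shift, which answers the parameter question raised in [5] for that family, up to constant factors.

The sharpness results are worst-case statements over classes of matrices, and a particular matrix may admit a smaller shift. We do not claim that the restriction $\tau<\frac12$ in case (I), or the numerical constants in (3.9), are optimal.
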